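# Poset-Markov Channels: Best-Case Feedback Capacity via a Convex Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a poset-Markov channel, each output depends on the local input and on the outputs at the parent nodes of a directed acyclic graph. For approximately symmetric channels of this kind, Atay, Levin, Chandrasekaran and Kostina bounded the feedback capacity by a single-letter convex program. We construct a nonincreasing sequence of finite-dimensional convex programs whose first member is at least as tight as theirs. Its limit is a strong-converse bound for every initial condition. When the communication nodes are order-convex, as for NOST channels in every dimension, the limit equals the feedback capacity under the best initial condition known to both terminals. For strictly positive channels we characterize when the single-letter bound is tight, and we show that it is almost never tight if nodes have two or more parents. Two weak-memory conditions give, respectively, a convergence rate on lattices and a free-energy formula. In general no algorithm approximates the limit, even for strictly positive binary-input channels on a fixed Cayley graph of $\mathbb Z^6$. The noiseless two-dimensional majority-vote channel has best-case capacity $0.466$ bits, where the single-letter bound is $1$ bit.

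## I. Introduction

Exact capacity formulas are rare for channels with memory. They are rarer still when the channel uses are arranged in space and the encoder at a site sees only the causal past of that site. Atay, Levin, Chandrasekaran and Kostina [1] introduced poset-Markov channels to model this situation, and they proved a single-letter converse under an approximate group symmetry. Their converse is tight for the one-dimensional Noisy Output is the STate (NOST) channel. They give no matching lower bound on any other graph. This paper supplies a converse that can be matched, together with the coding theorem that matches it.

All alphabets are finite and logarithms are natural. We write $h_2$ for binary entropy, $Y_D=(Y_v)_{v\in D}$, and $L=\log|\mathcal Y|$.

### A. Background

Let $Q(y|x,\bar y)$ be the law of an output given the input and the outputs $\bar y=(y_1,\dots,y_d)$ at the $d$ parents. The main result of [1], Theorem III.7, bounds the feedback capacity of a strictly positive, approximately symmetric channel by

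$$
C_{\rm ub}=\max_{P_{X,\bar Y'}} I(X;Y|\bar Y')\quad\text{s.t.}\quad P_Y=P_{Y'_i}\ \ \forall i,\qquad P_{Y'_{\mathcal S}}=P_{Y'_{\mathcal T}}\ \ \forall\,\mathcal S\sim\mathcal T. \tag{1}
$$

Here $\mathcal S\sim\mathcal T$ means that the parents of some communication node, listed in the positions $\mathcal S$, are the parents of some communication node listed in the positions $\mathcal T$.

Program (1) can lose in two ways. It admits laws of $\bar Y'$ that no encoder can produce, and $H(Y|\bar Y')$ can exceed the entropy rate of the outputs.

### B. Contributions

Our main result, Theorem II.4, removes both losses. It gives convex programs with values $C_{\rm ub}\ge U_0\ge U_1\ge\cdots$ whose limit $U_\infty$ is a strong-converse bound. For order-convex channels, with the initial outputs known to both terminals,

$$\max_{P_0}C^{\rm fb}(P_0)=U_\infty ,$$

where $P_0$ is the law of the initial outputs. For these channels, no bound that holds for all $P_0$ can be smaller. The theorem does not need $Q>0$. It also covers unifilar hidden states, and hence the trapdoor and input-memory channels that [1] excludes.

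The remaining results describe $U_\infty$.

- For $Q>0$, (1) is tight exactly when a Bellman equation has a solution of a special form. For $d\ge2$ and nontrivial alphabets, $U_1<C_{\rm ub}$ for almost every $Q$ (Theorem III.1).
- Under a Dobrushin condition, the capacity of an order-convex channel is $U_\infty$ for every $P_0$. On $\mathbb Z^d$, a window of side $k$ then has error $O(k^{-1}\log k)$ (Theorem IV.1).
- Near an invertible memoryless channel with a fully supported optimal input, $U_\infty$ is a free energy and is achieved without feedback (Theorem IV.2).
- On a fixed Cayley graph of $\mathbb Z^6$, $U_\infty$ is uncomputable and the capacity can depend on $P_0$, even for $Q>0$ (Theorem V.1). In general, therefore, neither the limit nor the maximum over $P_0$ can be removed.

### C. Related Work

*Capacity characterizations.* For the NOST channel, the equality $C^{\rm fb}=C_{\rm ub}$ comes from [2], [3]. Other convex bounds for time-indexed channels come from Q-graphs [4]. Treating feedback strategies as channel inputs is classical; see [5].

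*Local relaxations.* Locally invariant marginals and conditional-entropy bounds are standard for lattice models [6], [7]. Our averaging step extends that of [1] and uses a conditional Shearer-type inequality in the style of [8]. What we add is a polytope that encodes poset-causal feedback, a strong converse that needs no tiling of the group, and a matching coding theorem.

*Weak memory.* Theorem IV.2 builds on Muroga's formula for invertible channels [9]. In one dimension, the corresponding equality of the capacities with and without feedback is due to Zhang, Chen and Wang [10], following [11]. We use their idea of inverting the block channel, and we replace their induction over time by a cluster expansion.

*Uncomputability.* Entropies of two-dimensional constraints can be uncomputable [12], and so can capacities of finite-state channels whose data register is gated by an automaton [13]. Other undecidability results for noisy cellular automata appear in [14]. Our construction protects a tiling by majority votes in extra dimensions, as Gács and Reif [15] protect a computation. It uses Toom's theorem [16], [17] and the method of Lipschitz percolation [18].

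*Organization.* Section II develops the hierarchy. Sections III–V treat tightness, weak memory and uncomputability. Section VI evaluates an example from [1], and Section VII concludes. The full proofs are in the appendices.

## II. General Framework

### A. Approximately Symmetric Channels

Let $G$ be a group with identity $e$ and generators $s_1,\dots,s_d$. The parents of $v$ are $\mathrm{pa}(v)=(s_1^{-1}v,\dots,s_d^{-1}v)$, and the Cayley graph has an edge from each parent to $v$. We assume that this graph is acyclic, and we write $u\prec v$ if a directed path leads from $u$ to $v$. Right multiplication preserves the edges. For finite $D\subset G$, let $\partial D$ be the set of parents of nodes of $D$ that lie outside $D$, and let $\bar D=D\cup\partial D$.

**Definition II.1** (Approximately symmetric channel [1]). The channel has disjoint sets $\mathscr C,\mathscr I\subset G$ of communication and initial nodes, with no edge from $\mathscr C$ to $\mathscr I$. The set $\mathscr C$ is an increasing union of finite sets $\mathcal C_n$, of sizes $N=N_n$, with

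$$\partial\mathcal C_n\subseteq\mathscr I,\qquad |\partial\mathcal C_n|/N\to0 .$$

At $v\in\mathscr C$, the output $Y_v$ is drawn from $Q(\cdot|X_v,Y_{\mathrm{pa}(v)})$.

These are the properties from [1] that we need. Initial nodes count as boundary nodes, as they do in the proof of [1, Thm. III.7]. We assume $Q>0$ only where stated.

The encoder at $v$ sees the message and the outputs at the nodes from which a path inside $\mathscr C$ leads to $v$. The initial outputs have law $P_0$ and are known to both terminals, as in [1, Sec. II]. The terminals in [1, Sec. III] know less. Our converses therefore hold there too, and the two conventions agree when $P_0$ is a point mass.

Let $M^*(n,\epsilon)$ be the largest number of messages that can be sent over $\mathcal C_n$ with average error probability at most $\epsilon$. Then

$$C^{\rm fb}(P_0)=\lim_{\epsilon\to0}\liminf_{n\to\infty}N^{-1}\log M^*(n,\epsilon).$$

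In this section we allow the terminals to observe only $Z_v=\zeta(Y_v)$ at communication nodes, where $\zeta$ is one-to-one on the support of each $Q(\cdot|x,\bar y)$. The encoder can then recover the $Y_v$ in its past recursively. The model of [1] is $Z=Y$. Taking $Y_v$ to be a state–output pair gives unifilar channels such as the trapdoor channel.

**Definition II.2** (Order-convex; tempered). The channel is *order-convex* if no directed path of the Cayley graph leaves $\mathscr C$ and returns. It is *tempered* if $|\bigcup_{k<n}\mathcal C_k^{-1}\mathcal C_n|=O(N_n)$.

The $d$-dimensional NOST channel has $G=\mathbb Z^d$, the unit vectors as generators, and $\mathcal C_n=\{1,\dots,n\}^d$. It has both properties.

### B. The Hierarchy

A *rule* on a finite set $F\subset G$ specifies the input $x_v$ for each $v\in F$ and the output $y_v$ for each $v\in\partial F$. Each is specified as a function of $(y_u:u\in F,\ u\prec v)$. Drawing the outputs in $F$ from $Q$, in any order compatible with $\prec$, gives a law of $(X_F,Y_{\bar F})$. Let $\mathcal K_F$ be the convex hull of these finitely many laws.

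A law in $\mathcal K_F$ is *locally invariant* if, for every $g\in G$, the collection

$$\big((X_v)_{v\in F\cap Fg^{-1}},\ (Y_v)_{v\in\bar F\cap\bar Fg^{-1}}\big)$$

has the same distribution as its translate by $v\mapsto vg$. These are finitely many linear constraints.

**Definition II.3** (Window program). Let $e\in F$. For $A\subseteq F$ put $A^-=\{u\in\bar F:u\prec v\text{ for all }v\in A\}$. Define

$$
U(F)=\max_{\substack{P\in\mathcal K_F\\ \text{locally invariant}}}\ \Big\{\min_{\emptyset\ne A\subseteq F}\frac{H(Z_A|Z_{A^-})}{|A|}-H(Y_e|X_e,Y_{\mathrm{pa}(e)})\Big\}. \tag{2}
$$

Let $U_k$ be the value for the ball of radius $k$ around $e$ in the word metric, and let $U_\infty=\inf_FU(F)$.

Put $\eta(x,\bar y)=H(Q(\cdot|x,\bar y))$ and $\eta_v=\eta(X_v,Y_{\mathrm{pa}(v)})$. The last term of (2) equals $\mathbb E\eta_e$, which is linear in $P$. Thus (2) maximizes a continuous concave function over a polytope.

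### C. Capacity

**Theorem II.4** (Best-case feedback capacity). Consider any approximately symmetric channel.

(a) The values $U_k$ are nonincreasing and converge to $U_\infty$. If $Z=Y$, then $U_0\le C_{\rm ub}$.

(b) For every $P_0$ and $\epsilon\in(0,1)$, $\ \limsup_nN^{-1}\log M^*(n,\epsilon)\le U_\infty$.

(c) If the channel is order-convex, there is a $P_0$ for which $N^{-1}\log M^*(n,\epsilon)\to U_\infty$ for every $\epsilon\in(0,1)$. If it is also tempered, $P_0$ can be taken to be a point mass.

A *strategy* $f$ on $D$ is the input part of a rule. Given boundary values $b\in\mathcal Y^{\partial D}$, it induces a law $P^{f,b}$ of $Z_D$. Since $(f,b,Z_D)$ determines $Y_D$, a random strategy $\Theta$ satisfies

$$I(\Theta;Z_D)=H(Z_D)-\sum_{v\in D}\mathbb E\eta_v. \tag{3}$$

Let $c(D,b)$ be the maximum of (3) over the law of $\Theta$, and let $c^*(D)=\max_bc(D,b)$. The theorem rests on three lemmas.

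**Lemma II.5** (Averaging). Every program (2) is feasible, and $U(F')\le U(F)$ when $F\subseteq F'$. If $|\partial D_n|/|D_n|\to0$, then $\limsup_n c^*(D_n)/|D_n|\le U_\infty$.

**Lemma II.6** (Upper tail). For every $\delta>0$ and all large $n$, there is a law $q$ of $Z=Z_{\mathcal C_n}$ such that, for all $f$ and $b$,

$$P^{f,b}\Big[\log\frac{P^{f,b}(Z)}{q(Z)}>N(U_\infty+\delta)\Big]\le\delta .$$

**Lemma II.7** (From information to codes). For every sequence $\beta_n\to0$ there is a sequence $\beta_n'\to0$ with the following property. Suppose $b$ and $\Theta$ satisfy $I(\Theta;Z_{\mathcal C_n})\ge N(U_\infty-\beta_n)$. Then some $\lceil\exp(N(U_\infty-\beta_n'))\rceil$ strategies from the support of $\Theta$ can be decoded with average error probability at most $\beta_n'$.

*Proof sketch.* Conditioned on the noise outside a window, any code acts on the window as a rule, and averaging over windows gives Lemma II.5. Cutting a causal ordering of $\mathcal C_n$ into intervals creates little new boundary, which gives Lemma II.6. A variable whose mean is near its upper-tail threshold must concentrate, which gives Lemma II.7. Finally, a limit of optimizers of (2) supplies the initial condition. Appendices A–C contain the details. ∎

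From here on, $Z=Y$.

## III. Tightness of the Single-Letter Bound

Let $\Lambda$ be the space of functions on $\mathcal Y^d$ spanned by all $\varphi(y_i)$ and all $\varphi(y_{\mathcal S})-\varphi(y_{\mathcal T})$ with $\mathcal S\sim\mathcal T$. For $\lambda\in\Lambda$ put $\lambda^\circ(y)=\lambda(y,\dots,y)$. For a memoryless channel $W$ and a function $h$ on $\mathcal Y$, put

$$T(W,h)=\max_{P_X}\{I(X;Y)+\mathbb Eh(Y)\}.$$

**Theorem III.1** (Tightness criterion). Let $Q>0$. The following are equivalent.

1. $C^{\rm fb}(P_0)=C_{\rm ub}$ for some $P_0$.
2. $U_1=C_{\rm ub}$.
3. Program (1) has a maximizer under which $\bar Y'$ has full support.
4. There are $\rho\in\mathbb R$ and $\lambda\in\Lambda$ with $\rho+\lambda(\bar y)=T(Q(\cdot|\cdot,\bar y),\lambda^\circ)$ for all $\bar y$.
5. $C^{\rm fb}(P_0)=C_{\rm ub}$ for every $P_0$.

If $d,|\mathcal X|,|\mathcal Y|\ge2$, these conditions fail for Lebesgue-almost every $Q$.

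*Proof sketch.* Noise forces every parent configuration to occur, so complementary slackness yields condition 4. For $d\ge2$, that condition has more equations than unknowns. See Appendix D. ∎

For $d=1$, condition 3 always holds because $P_{Y'}=P_Y>0$. This recovers the NOST capacity.

## IV. Channels with Weak Memory

Let $\kappa_i$ be the largest total variation distance between $Q(\cdot|x,\bar y)$ and $Q(\cdot|x,\bar y')$ when $\bar y$ and $\bar y'$ differ only in position $i$. Put $\kappa=\sum_i\kappa_i$.

**Theorem IV.1** (Rate of convergence). Suppose $\kappa<1$.

(a) If the channel is order-convex, then $C^{\rm fb}(P_0)=U_\infty$ for every $P_0$.

(b) For the $d$-dimensional NOST channel, let $F=\{0,\dots,k-1\}^d$ and suppose $\theta:=d/(k(1-\kappa))\le\frac12$. Then

$$0\le U(F)-U_\infty\le h_2(\theta)+(d+2)\theta L .$$

*Proof sketch.* The encoder simulates a channel with favorable boundary values and couples it to the real one. See Appendix E. ∎

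**Theorem IV.2** (Free-energy formula). Let $W$ be an invertible square channel matrix with a capacity-achieving input of full support. There is $\delta=\delta(W,d)>0$ with the following property. Suppose $|Q(y|x,\bar y)-W(y|x)|\le\delta$ for all $x,y,\bar y$, and let $\phi$ solve

$$\sum_yQ(y|x,\bar y)\,\phi(y,\bar y)=\eta(x,\bar y)\quad\text{for all }x,\bar y.$$

Then, for every $P_0$, the capacities with and without feedback both equal

$$U_\infty=\lim_{n\to\infty}\frac1N\log\sum_{y_{\mathcal C_n}}\exp\Big(-\sum_{v\in\mathcal C_n}\phi(y_v,y_{\mathrm{pa}(v)})\Big),$$

with arbitrary boundary values. Order-convexity is not required.

*Proof sketch.* The best conceivable output law is a Gibbs measure. Its preimage under the block channel is a signed measure, and a cluster expansion shows that it is positive. See Appendix F. ∎

## V. Uncomputability

Take $G=\mathbb Z^5\times\mathbb Z$ with generators $(u,1)$, $\|u\|_\infty\le8$. Let $\mathscr I$ be the layer $t=0$, and let

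$$\mathcal C_n=\{(u,t):1\le t\le n,\ \|u\|_\infty\le8(n-t)\}.$$

This geometry satisfies Definition II.1 and is order-convex and tempered.

**Theorem V.1** (Undecidable gap). For each $\delta>0$, an algorithm converts any finite set of Wang tiles into a strictly positive rational kernel $Q$ with binary input on this geometry, such that:

- if the tiles cover the plane, then $U_\infty\ge\log2-\delta$;
- otherwise, $U_\infty\le\delta$.

In both cases some deterministic initial condition gives $C^{\rm fb}\le\delta$.

*Proof sketch.* A node relays its input while it holds a tile. Majority votes preserve a valid tiling despite the noise. If no tiling exists, a noise-free Lipschitz surface shows that most nodes lose their tiles. See Appendix G. ∎

It is undecidable whether a set of Wang tiles covers the plane [19]. Let $B(Q)$ be any bound, computable to arbitrary precision, that dominates $C^{\rm fb}(P_0)$ for all $P_0$. Then for each $\delta>0$ there is a strictly positive channel with $U_\infty\le\delta$ and $B(Q)\ge\log2-2\delta$. Otherwise $B$ would decide the tiling problem.

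## VI. The Majority-Vote Channel

In this two-dimensional NOST channel from [1, Sec. IV], $Y=O\cdot\mathrm{maj}(X,Y_1',Y_2')$. The variable $O$ is independent noise, equal to $0$ with probability $\alpha$ and to $1$ otherwise.

The bound (1) equals $\log 2$ at $\alpha=0$ and is positive for every $\alpha<\frac12$. To see this, take $\bar Y'$ uniform on $\{01,10\}$ and an independent $X$ with $\mathbb P[X=1]=1/(2-2\alpha)$.

Let $p_c$ be the critical probability of oriented site percolation on $\mathbb Z^2$. Numerically, $p_c\approx0.7055$ [20].

**Proposition VI.1** (Majority vote). At $\alpha=0$,

$$U_\infty=\frac2\pi\int_0^{\pi/3}\log(2\cos t)\,dt\approx0.3231\text{ nats}\approx0.466\text{ bits}.$$

Moreover, $U_\infty>0$ for $\alpha<1-p_c$, and $U_\infty=0$ for $\alpha>1-p_c$.

The capacity thus vanishes near $\alpha=0.2945$, while (1) stays positive up to $\alpha=0.5$. The proof is in Appendix H.

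## VII. Conclusion and Future Directions

For order-convex channels, the hierarchy (2) converges to the best-case feedback capacity. Without order-convexity we have proved the strong converse, but achievability only under the conditions of Theorems III.1 and IV.2. It remains open whether order-convexity can be dropped for $Q>0$. It is also open whether $U_\infty$ is computable for strictly positive channels on $\mathbb Z^2$. Finally, the programs grow very quickly with the window, and smaller descriptions of $\mathcal K_F$ would be useful.

## Appendix A: Proof of Lemma II.5

*Restriction.* We claim that if $Fg\subseteq D$ and $P\in\mathcal K_D$, then the law of $((X_{vg})_{v\in F},(Y_{vg})_{v\in\bar F})$ lies in $\mathcal K_F$.

We may assume that $g=e$ and that $P$ comes from one rule. Realize each $Y_v$, $v\in D$, as a function of $X_v$, $Y_{\mathrm{pa}(v)}$ and an independent noise variable. Condition on the noise in $D\setminus F$. By induction along $\prec$, every $X_v$ with $v\in D$, and every $Y_v$ with $v\in\bar D\setminus F$, is then a function of $(Y_u:u\in F,\ u\prec v)$. The noise in $F$ keeps its law. The conditional law therefore comes from a rule on $F$, and the claim follows.

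For $F\subseteq F'$, restriction preserves local invariance. It cannot lower the objective, since there are fewer sets $A$ and less conditioning. Hence $U(F')\le U(F)$.

*Boundary estimates.* We have $|s_iD\setminus D|=|s_i^{-1}D\setminus D|\le|\partial D|$. It follows that

$$|aD\setminus D|\le|a|\,|\partial D| \tag{4}$$

for every $a\in G$ of word length $|a|$. Fix $F\ni e$, put $D=D_n$, and let $D^\circ=\{g:\bar Fg\subseteq D\}\subseteq D$. By (4), $|D\setminus D^\circ|\le K|\partial D|$, where $K$ depends only on $F$.

*Averaging.* Fix $b$ and a random strategy on $D$. Let $\bar P\in\mathcal K_F$ be the average of the restricted laws over $g\in D^\circ$. The invariance constraint for $a\in G$ compares averages of the same marginals over $D^\circ$ and over $aD^\circ$. By (4), it is violated by $O(|\partial D|/|D|)$. Every limit point of $\bar P$ is therefore feasible.

List $D$ in an order compatible with $\prec$. Let $h_v\in[0,L]$ be the entropy of $Z_v$ given all earlier $Z_u$. For $g\in D^\circ$, all of $A^-g$ is listed before all of $Ag$, so

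$$H(Z_{Ag}|Z_{A^-g})\ge\sum_{a\in A}h_{ag}.$$

For each $a\in A$, the set $aD^\circ\subseteq D$ misses at most $K|\partial D|$ nodes of $D$. Thus

$$\frac1{|A|}\sum_{g\in D^\circ}H(Z_{Ag}|Z_{A^-g})\ge H(Z_D)-KL|\partial D|.$$

Conditional entropy is concave and $\eta\ge0$. By (3), the objective of (2) at $\bar P$ is therefore at least

$$\big(I(\Theta;Z_D)-KL|\partial D|\big)/|D^\circ|.$$

Choose $b$ and $\Theta$ optimally and pass to limit points. This gives $\limsup_n c^*(D_n)/|D_n|\le U(F)$ for every $F$. ∎

## Appendix B: Proofs of Lemmas II.6 and II.7

*Lemma II.6.* List $D=\mathcal C_n$ compatibly with $\prec$. Cut the list into $m$ intervals $D_1,\dots,D_m$ whose sizes differ by at most one.

Let $E=D_1\cup\dots\cup D_{j-1}$. Since $\partial E\subseteq\partial D$, the number of $u\in E$ with $s_iu\notin E$ is

$$|E\setminus s_i^{-1}E|=|s_i^{-1}E\setminus E|\le|\partial D|.$$

Each node of $\partial D_j$ is such a node for some $i$, or lies in $\partial D$. Hence $|\partial D_j|\le(d+1)|\partial D|$. For fixed $m$, Lemma II.5 gives $c^*(D_j)\le|D_j|U_\infty+o(N)$.

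For each $b'\in\mathcal Y^{\partial D_j}$, let $q_{j,b'}$ be the capacity-achieving output law of the finite channel $f'\mapsto P^{f',b'}$ on $D_j$. Every $P^{f',b'}$ has relative entropy at most $c^*(D_j)$ with respect to it. Let $q_j$ be the equal mixture of the uniform law and the average of $q_{j,b'}$ over $b'$. Put $q=\prod_jq_j$.

Given $Z_E$, the pair $(f,b)$ induces a pair $(f',b')$ on $D_j$. Put

$$\xi_j=\log\frac{P^{f',b'}(Z_{D_j})}{q_j(Z_{D_j})}.$$

Then $\sum_j\xi_j=\log(P^{f,b}(Z)/q(Z))$. Uniformly in $f$ and $b$,

$$\mathbb E[\xi_j|Z_E]\le c^*(D_j)+L|\partial D_j|+\log2=|D_j|U_\infty+o(N),$$

where the last step is read as an upper bound.

A variable $V$ with law $P$ on at most $k$ points satisfies

$$\mathbb P[-\log P(V)>\log k+t]\le\exp(-t). \tag{5}$$

Also $0\le-\log q_j\le L|D_j|+\log2$. Hence $\mathbb E\xi_j^2=O(N^2/m^2)$, with a constant depending only on $L$.

The variables $\xi_j-\mathbb E[\xi_j|Z_E]$ are martingale differences. For large $n$, Chebyshev's inequality bounds the probability in the lemma by $O(1/(m\delta^2))$. Choose $m$ large. ∎

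*Lemma II.7.* Let $P_Z$ be the output law, and let $\imath=\log(P^{\Theta,b}(Z)/P_Z(Z))$. Markov's inequality gives $\mathbb P[q(Z)>\exp(N\delta)P_Z(Z)]\le\exp(-N\delta)$. With Lemma II.6,

$$\mathbb P[\imath>N(U_\infty+2\delta)]\le\delta+\exp(-N\delta).$$

Since $\imath\le-\log P_Z(Z)$, (5) shows that $\imath^+/N$ has a bounded second moment. By Cauchy–Schwarz, $\mathbb E(\imath/N-U_\infty)^+\to0$. Since $\mathbb E\imath/N\ge U_\infty-\beta_n$, we obtain $\mathbb E|\imath/N-U_\infty|\to0$. All of these estimates are uniform in $b$ and $\Theta$.

Shannon's random-coding bound [21] gives $M$ codewords with error probability at most $\mathbb P[\imath\le\log M+t]+\exp(-t)$, for any $t>0$. Take $t=\sqrt N$ and let $\beta_n'\to0$ slowly enough. ∎

## Appendix C: Proof of Theorem II.4

*(a)* Monotonicity and convergence follow from Lemma II.5, since the balls exhaust $G$. For $F=\{e\}$ and $Z=Y$, the objective of (2) is $I(X;Y|\bar Y')$. Invariance under $g=s_i^{-1}$ gives $P_Y=P_{Y_i'}$. If $\mathcal S\sim\mathcal T$ is witnessed by nodes $u,v$, then $g=uv^{-1}$ satisfies

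$$s_i^{-1}g=s_j^{-1}\quad\text{for corresponding }i\in\mathcal S,\ j\in\mathcal T. \tag{6}$$

Invariance under this $g$ gives $P_{Y'_{\mathcal S}}=P_{Y'_{\mathcal T}}$. Hence $U_0\le C_{\rm ub}$.

*(b)* Given the initial outputs, each of the $M$ messages determines a strategy. By Lemma II.6, a message with decoding set $\mathcal D$ is decoded correctly with probability at most $\delta+\exp(N(U_\infty+\delta))\,q(\mathcal D)$. Averaging over the messages and over $P_0$ gives

$$1-\epsilon\le\delta+\exp(N(U_\infty+\delta))/M .$$

Since $\delta>0$ is arbitrary, (b) follows.

*(c)* Take maximizers for $U_k$, and pass to a subsequence along which all finite marginals converge. The limits define a law $\mu$ on $(\mathcal X\times\mathcal Y)^G$ that is invariant under right translations. By restriction, its marginal on any finite $D$ lies in the closed set $\mathcal K_D$. Taking $A=D$ in (2) gives

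$$H_\mu(Z_D)\ge|D|\,(U_\infty+\mathbb E_\mu\eta_e). \tag{7}$$

The construction of $\mu$ does not use order-convexity.

Now assume order-convexity. Every path between two nodes of $\mathcal C_n$ then stays in $\mathcal C_n$, so the encoder can implement every strategy. Also, no node of $\mathcal C_n$ precedes a node of $\partial\mathcal C_n$, so a rule on $\mathcal C_n$ is simply a pair $(f,b)$.

Let $B_n=Y_{\partial\mathcal C_n}$, and put

$$W_n=\frac1N\Big(-\log\mu(Z_{\mathcal C_n}|B_n)-\sum_{v\in\mathcal C_n}\eta_v\Big)\ge-L .$$

Conditionally on $B_n$, the marginal of $\mu$ is generated by a random strategy. By (3) and Lemma II.5,

$$\mathbb E_\mu[W_n|B_n]\le c(\mathcal C_n,B_n)/N\le U_\infty+o(1), \tag{8}$$

where the $o(1)$ is deterministic. By (7), $\mathbb E_\mu W_n\ge U_\infty-L|\partial\mathcal C_n|/N$. Hence $c(\mathcal C_n,B_n)/N\to U_\infty$ in probability. In particular,

$$c^*(\mathcal C_n)/N\to U_\infty. \tag{9}$$

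Let $P_0$ be the law of $Y_{\mathscr I}$ under $\mu$. Choose $\beta_n\to0$ such that $c(\mathcal C_n,B_n)\ge N(U_\infty-\beta_n)$ with probability tending to one. On that event, use the code of Lemma II.7. Together with (b), this proves the first assertion.

Suppose next that the channel is also tempered. Delete repetitions among the $\mathcal C_n$, so that $N_n\ge n$. By (4), they form a Følner sequence.

Lindenstrauss [22, Thms. 1.2 and 1.3] proved the pointwise ergodic and Shannon–McMillan–Breiman theorems along tempered Følner sequences with $N_n/\log n\to\infty$. For each ergodic component $\nu$ of $\mu$, they give, $\nu$-almost surely,

$$-\frac1N\log\nu(Z_{\mathcal C_n})\to h(\nu),\qquad\frac1N\sum_{v\in\mathcal C_n}\eta_v\to\mathbb E_\nu\eta_e ,$$

where $h$ denotes the entropy rate of $Z$.

Let $r_n$ be the uniform average over $b$ of the laws $\mu(\cdot|B_n=b)$ of $Z_{\mathcal C_n}$, defined arbitrarily for null $b$. Then $\mu(\cdot|B_n)\le\exp(L|\partial\mathcal C_n|)\,r_n$. Moreover, $r_n(Z_{\mathcal C_n})>\exp(N\delta)\,\nu(Z_{\mathcal C_n})$ has $\nu$-probability at most $\exp(-N\delta)$. By Borel–Cantelli,

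$$\liminf_nW_n\ge h(\nu)-\mathbb E_\nu\eta_e\qquad\nu\text{-almost surely}.$$

The entropy rate of $\mu$ is the average of those of its components. Hence (7) gives $\mathbb E_\mu\liminf_n W_n\ge U_\infty$.

The sets $\partial\mathcal C_n$ increase; let $B_\infty$ collect all the $B_n$. Apply martingale convergence to $\inf_{k\ge m}W_k$ and then let $m\to\infty$. This yields

$$\liminf_n\mathbb E_\mu[W_n|B_n]\ge\mathbb E_\mu[\liminf_nW_n\,|\,B_\infty].$$

The left side is at most $U_\infty$ by (8), and the right side has mean at least $U_\infty$. Both sides therefore equal $U_\infty$ almost surely. By (8), $c(\mathcal C_n,B_n)/N\to U_\infty$ almost surely. Fix one realization of $Y_{\mathscr I}$ with this property and apply Lemma II.7. ∎

## Appendix D: Proof of Theorem III.1

Let $\gamma=\min Q>0$ and $Q_{\bar y}=Q(\cdot|\cdot,\bar y)$. The constraints of (1) say exactly that $\mathbb E\lambda^\circ(Y)=\mathbb E\lambda(\bar Y')$ for all $\lambda\in\Lambda$. For each $\lambda\in\Lambda$,

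$$\max_{P_{X,\bar Y'}}\{I(X;Y|\bar Y')+\mathbb E\lambda^\circ(Y)-\mathbb E\lambda(\bar Y')\}=\max_{\bar y}\{T(Q_{\bar y},\lambda^\circ)-\lambda(\bar y)\}. \tag{10}$$

The implication 5⇒1 is trivial, and 1⇒2 follows from Theorem II.4.

*2⇒3.* Restrict a maximizer for $U_1$ to $\{e\}$. The result is feasible for (1), with value at least $U_1$. The ball of radius one contains $\mathrm{pa}(e)$, so each parent configuration has probability at least $\gamma^d$.

*3⇒4.* Apply the averaging of Appendix A, with $F=\{e\}$, to independent uniform inputs. This gives a feasible point of (1) whose entries are all at least $\gamma^d/|\mathcal X|$. Slater's condition thus holds, and (10) equals $C_{\rm ub}$ for some $\lambda\in\Lambda$ [23, Thm. 28.2]. At the maximizer of condition 3,

$$C_{\rm ub}\le\sum_{\bar y}P_{\bar Y'}(\bar y)\{T(Q_{\bar y},\lambda^\circ)-\lambda(\bar y)\}.$$

Every term in braces is at most $C_{\rm ub}$, and every weight is positive. Hence all the terms equal $C_{\rm ub}$.

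*4⇒5.* By (10), $C_{\rm ub}\le\rho$. At a node whose parents have outputs $\bar y$, draw the input independently from a law attaining $T(Q_{\bar y},\lambda^\circ)$. This random strategy reads only the parents, so the encoder can implement it.

The outputs form a Bayesian network. For every $b$, (3) therefore gives

$$I(\Theta;Y_{\mathcal C_n})=\sum_vI(X_v;Y_v|Y_{\mathrm{pa}(v)})=N\rho+\sum_v\mathbb E[\lambda(Y_{\mathrm{pa}(v)})-\lambda^\circ(Y_v)].$$

For each spanning function of $\Lambda$, the last sum telescopes to $O(|\partial\mathcal C_n|)$, by (4) and (6). Lemma II.5 gives $\rho\le U_\infty\le C_{\rm ub}\le\rho$. Lemma II.7 now gives condition 5.

*Genericity.* Let $d,|\mathcal X|,|\mathcal Y|\ge2$, and take a nonzero function $\psi$ on $\mathcal Y$ with sum zero. The function $\prod_i\psi(y_i)$ is orthogonal to every function that omits a coordinate. By symmetry, it is also orthogonal to $\varphi(y_{\mathcal S})-\varphi(y_{\mathcal T})$ when $|\mathcal S|=d$. Hence $\dim\Lambda<|\mathcal Y|^d$.

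Adding a constant to $\lambda$ does not change condition 4. After normalizing $\lambda$ at one point, the pair $(\rho,\lambda)$ ranges over a space of dimension $\dim\Lambda$.

For fixed $h$, the function $W\mapsto T(W,h)$ is convex on the positive stochastic matrices, with infimum $\min h$. If it were constant on an open set, it would equal this infimum there. But it exceeds $\min h$ whenever $W$ has two distinct rows. Its level sets therefore have empty interior.

All the sets involved are definable in the real exponential field, which is o-minimal [24]. Dimension is thus additive over fibers and does not increase under projection, and a definable set with empty interior has positive codimension [25, Ch. 4].

For fixed $(\rho,\lambda)$, the solutions $Q$ of condition 4 form a product of $|\mathcal Y|^d$ level sets. They therefore have codimension at least $|\mathcal Y|^d$. Their union over $(\rho,\lambda)$ has codimension at least $|\mathcal Y|^d-\dim\Lambda\ge1$, so it is Lebesgue-null. ∎

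## Appendix E: Proof of Theorem IV.1

Partition a finite set $D$ into cells $D_j$, and suppose that

$$\theta=\frac{\sum_j|\partial D_j|}{(1-\kappa)|D|}\le\frac12 .$$

We claim that, for every $b$,

$$c(D,b)\ge\sum_jc^*(D_j)-|D|\big(h_2(\theta)+(d+1)\theta L\big). \tag{11}$$

Choose boundary values $b_j$ and independent random strategies $\Theta_j$ that attain $c^*(D_j)$. The encoder maintains virtual outputs $\tilde Y_v$. At $v\in D_j$, it obtains $X_v$ by applying $\Theta_j$ to the virtual outputs in $D_j$. It forms a virtual parent tuple $\tilde Y_{\mathrm{pa}(v)}$ from $\tilde Y$ inside $D_j$ and from $b_j$ outside.

Given $Y_v$, the encoder generates $\tilde Y_v$ with fresh randomness, in the manner of Vaserstein's coupling [26]. The pair $(Y_v,\tilde Y_v)$ is made a maximal coupling of $Q(\cdot|X_v,Y_{\mathrm{pa}(v)})$ and $Q(\cdot|X_v,\tilde Y_{\mathrm{pa}(v)})$.

Once all the encoder's randomness is fixed, $X_v$ is a function of $(Y_u:u\in D,\ u\prec v)$. So this procedure is a random strategy. The virtual cells are independent and have their optimal laws, whence

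$$H(\tilde Y_D)-\sum_v\mathbb E\eta(X_v,\tilde Y_{\mathrm{pa}(v)})=\sum_jc^*(D_j).$$

Let $p$ be the average of $\mathbb P[Y_v\ne\tilde Y_v]$ over $v\in D$. For each $i$, the average probability that the real and virtual $i$th parents differ is at most $p+(1-\kappa)\theta$. Thus $p\le\kappa(p+(1-\kappa)\theta)$. This gives $p\le\kappa\theta$, so each parent average is at most $\theta$.

Fano's inequality gives $H(\tilde Y_D)\le H(Y_D)+|D|(h_2(\theta)+\theta L)$. The real and virtual sums of $\eta$ differ in expectation by at most $d\theta L|D|$. Now (3) gives (11).

For (a), use the single cell $D=\mathcal C_n$. By (9) and (11), $\min_bc(\mathcal C_n,b)/N\to U_\infty$. Apply Lemma II.7 and Theorem II.4(b).

For (b), partition ever larger cubes into translates of $F$. Since $|\partial F|/|F|=d/k$, Lemma II.5 and (11) give

$$c^*(F)/|F|\le U_\infty+h_2(\theta)+(d+1)\theta L .$$

Every rule on $F$ has constant boundary values, and local invariance makes $\mathbb E\eta_v$ independent of $v\in F$. Take $A=F$ in (2), use $H(Y_F)\le H(Y_F|Y_{\partial F})+L|\partial F|$, and apply (3). This gives $U(F)\le c^*(F)/|F|+\theta L$. ∎

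## Appendix F: Proof of Theorem IV.2

For small $\delta$, each matrix $Q(\cdot|\cdot,\bar y)$ has an inverse $R_{\bar y}(x|y)$. Both $R$ and $\phi$ depend continuously on $Q$.

Fix $D$ and $b$. Let $\Xi(D,b)$ be the sum in the theorem, and let $\nu$ be the law on $\mathcal Y^D$ obtained by normalizing its terms. Under every law in $\mathcal K_D$, we have $\mathbb E\eta_v=\mathbb E\phi(Y_v,Y_{\mathrm{pa}(v)})$. By (3) and Gibbs' inequality, $c(D,b)\le\log\Xi(D,b)$. Equality holds if the output law $\nu$ can be produced.

Put $a(x,y,\bar y)=R_{\bar y}(x|y)\exp(-\phi(y,\bar y))$, and define

$$p(x_D)=\frac1{\Xi(D,b)}\sum_{y_D}\prod_{v\in D}a(x_v,y_v,y_{\mathrm{pa}(v)}).$$

We have

$$\sum_{x_D}\prod_vQ(y'_v|x_v,y'_{\mathrm{pa}(v)})\,R_{y_{\mathrm{pa}(v)}}(x_v|y_v)=\mathbf 1\{y_D=y_D'\}.$$

Indeed, the sum factorizes over $v$, and the factor at a $\prec$-minimal disagreement vanishes. So the channel maps $p$ to $\nu$, and in particular $\sum p=1$. It remains to prove that $p>0$.

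Let $p^*$, $q^*$ and $C_W$ be the optimal input, the optimal output and the capacity of $W$. Since $p^*>0$, the optimality conditions give $\phi=-\log q^*-C_W$ at $Q=W$. There $a$ does not depend on $\bar y$, and $\sum_ya(x,y)=\exp(C_W)\,p^*(x)>0$.

Fix $x_D$, and divide the factor at $v$ by $\exp(C_W)\,p^*(x_v)$. It becomes $\alpha_v(y_v)+\beta_v(y_v,y_{\mathrm{pa}(v)})$, where

$$\sum_y\alpha_v(y)=1,\qquad\sum_y|\alpha_v(y)|\le K,\qquad\sum_y\max_{\bar y}|\beta_v(y,\bar y)|\le\delta'.$$

Here $K\ge1$ depends only on $W$, and $\delta'\to0$ as $\delta\to0$. For $t\in[0,1]$, expand

$$\sum_{y_D}\prod_v(\alpha_v+t\beta_v)=\sum_{S\subseteq D}t^{|S|}w(S),\qquad w(S)=\sum_{y_D}\prod_{v\in S}\beta_v\prod_{v\notin S}\alpha_v .$$

The nodes outside $\bar S$ sum out to one, so $|w(S)|\le(\delta'K^d)^{|S|}$.

Call distinct nodes $u,v$ adjacent if $\overline{\{u\}}\cap\overline{\{v\}}\ne\emptyset$. This graph has degree at most $\Delta=d(d+1)$, and $w$ is multiplicative over connected components. The expansion is therefore a polymer partition function. Its polymers are the connected sets, and two polymers are incompatible if they meet or are adjacent.

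The Kotecký–Preiss theorem [27] states that such a partition function is nonzero if every polymer $S$ satisfies

$$\sum_{S'\text{ incompatible with }S}|w(S')|\exp(|S'|)\le|S| .$$

At most $\Delta^{2m}$ connected sets of size $m$ contain a given node. The left side is thus at most $|S|(\Delta+1)\sum_{m\ge1}(3\Delta^2\delta'K^d)^m$, and the condition holds for small $\delta$, uniformly in $D$, $b$, $x_D$ and $t$. The expansion is real, never vanishes, and equals $1$ at $t=0$. Hence $p>0$.

We have shown that $c(D,b)=\log\Xi(D,b)$, and that this value is attained without feedback. Changing $b$ changes $\log\Xi$ by $O(|\partial D|)$. Apply Gibbs' inequality to $\mu$ conditionally on $Y_{\partial D}$, and use (7). This gives

$$|D|U_\infty\le\max_b\log\Xi(D,b)+L|\partial D| .$$

With Lemma II.5, $N^{-1}\log\Xi(\mathcal C_n,b)\to U_\infty$ uniformly in $b$. Lemma II.7, applied to the input law $p$, gives codes of this rate without feedback. Theorem II.4(b) is the converse. ∎

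## Appendix G: Proof of Theorem V.1

Let $\mathcal W$ be the tile set. Order the *labels* $\mathcal W\cup\{\bot\}$ by placing $\bot$ below every tile and leaving distinct tiles incomparable. Let $\mathbf e_1,\mathbf e_2$ be the unit vectors of $\mathbb Z^2$. On label arrays $a(z,p)$, with $z,p\in\mathbb Z^2$, define two order-preserving maps.

- The *vote* $\mathsf V$ writes at $(z,p)$ the tile that occurs at least twice among $a(z,p)$, $a(z,p+\mathbf e_1)$ and $a(z,p+\mathbf e_2)$. If there is none, it writes $\bot$.
- The *check* $\mathsf K$ keeps a tile at $(z,p)$ if two conditions hold. First, the same tile is at every $(z,p')$ with $\|p'-p\|_\infty\le1$. Second, for $i=1,2$, the label $a(z+\mathbf e_i,p)$ is a tile that fits next to it in direction $\mathbf e_i$. Otherwise it writes $\bot$.

The map $\Gamma=\mathsf K\mathsf V^5$ reads only sites within $\ell_1$ distance $7$.

**Step 1: without a tiling, $\Gamma$ erases every array.** Let $a_s=\Gamma^sa$. We use two facts.

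(i) *If $a_s(z,p)$ and $a_s(z,p')$ are tiles and $\|p-p'\|_\infty\le s$, then they are equal.*

This is clear for $s=0$. For $s\ge1$, put $m=\mathsf V^5a_{s-1}$. The check gives $m(z,p)=a_s(z,p)$. It also gives $m(z,p'')=a_s(z,p')$ for some $p''$ with $\|p''-p\|_\infty\le s-1$. Any two majorities among three offsets share an offset. Using this five times yields a common offset $o$ with

$$a_{s-1}(z,p+o)=m(z,p),\qquad a_{s-1}(z,p''+o)=m(z,p'').$$

The induction hypothesis proves (i).

(ii) *If $a_s(z,p)$ is a tile, then $a_{s-1}$ contains the same tile over $z$ and a fitting tile over each $z+\mathbf e_i$, at positions within sup-distance $5$ of $p$.*

This is immediate from the definitions.

If $\mathcal W$ does not cover the plane, then by compactness it does not cover some square $\{0,\dots,k\}^2$. Put $t_0=22k+11$, and suppose that $a_{t_0}(0,0)$ is a tile. Apply (ii) $2k$ times. At time $20k+11$, there is a tile $\tau(z)$ over every $z$ in the square, at a position of norm at most $10k$.

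One step earlier, both $\tau(z+\mathbf e_i)$ and a tile fitting $\tau(z)$ occur over $z+\mathbf e_i$, at positions of norm at most $10k+5$. By (i), they are equal. So $\tau$ tiles the square, a contradiction. By translation invariance, $\Gamma^{t_0}a\equiv\bot$ for every $a$.

**Step 2: the channel.** Write the nodes as $(z,p,w,t)$, with $w,t\in\mathbb Z$. An output consists of a label $A_t(z,p,w)$ and a bit. Define $(\mathsf EA)(z,p,w)$ to be the common value of $A(z,p,w')$ over $|w'-w|\le8$ if there is one, and $\bot$ otherwise.

Each communication node is independently *faulty* with a small rational probability $r$. A faulty node has a uniformly distributed output. At any other node,

$$A_t(z,p,w)=\Gamma\big[(\mathsf EA_{t-1})(\cdot,\cdot,w)\big](z,p).$$

Its bit equals the input if this label is a tile, and is $0$ otherwise. This defines a strictly positive rational kernel on the stated graph. We will choose $r$ depending only on $\delta$.

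**Step 3: a tiling $\tau$ exists.** Start from $A_0(z,p,w)=\tau(z)$, and call a site *wrong* if its label is not $\tau(z)$. Define a map $\Psi$ on subsets of $\mathbb Z^5$ by three operations, applied in order:

1. Enlarge the set by $8$ in $w$.
2. Apply five binary majority votes with the offsets of $\mathsf V$.
3. Enlarge the set by $1$ in each coordinate of $z$ and $p$.

The wrong sites at time $t$ lie in the union of the faulty sites and the $\Psi$-image of the previous wrong set. The map $\Psi$ is monotone and does not depend on $\mathcal W$.

For a nonempty finite set, consider

$$\max(-p_1)+\max(-p_2)+\max(p_1+p_2)\ge0 .$$

Each vote empties the set or lowers this quantity by at least $1$. The enlargements raise it by at most $4$ in total. So $\Psi$ erases every finite set in finitely many steps.

Toom's theorem ([16, Thm. 5]; see [17, Thm. 2]) applies to every monotone, local, translation-invariant map with this erasing property. Start from the empty set, and after each step add sites independently with probability $r$. The theorem states that the probability of containing a given site tends to $0$ as $r\to0$, uniformly in the site and the time.

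Hence each output bit differs from its input with probability at most some $\delta_r\to0$ that does not depend on $\mathcal W$. For small $r$, independent uniform inputs give $c(\mathcal C_n,b)\ge N(\log2-h_2(\delta_r))$. By Lemma II.5, $U_\infty\ge\log2-\delta$.

**Step 4: no tiling exists.** Write $q=(z,p,t)\in\mathbb Z^5$ and call $w$ the height. Declare the sites with $t\le0$ nonfaulty. Fix a node $(q_0,w_0)$ with $t\ge t_0$.

Following [18], consider paths that start anywhere at height $w_0$ and take steps of two types:

- from a faulty site $(q,w)$ to $(q,w+1)$;
- from any site $(q,w)$ to $(q',w-1)$, where $q'$ is one of the ten neighbors of $q$.

Let $\omega(q)\ge w_0$ be the supremum of the heights reachable over $q$.

If $\omega(q_0)>w_0$, some self-avoiding path ends over $q_0$ above height $w_0$. If it has $\ell$ steps, then more than $\ell/2$ of them go upward, from distinct faulty sites. Its sequence of steps determines the path. Therefore

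$$\mathbb P[\omega(q_0)>w_0]\le\sigma_r:=\sum_{\ell\ge1}(11\sqrt r)^\ell .$$

Suppose instead that $\omega(q_0)=w_0$. Neighbors satisfy $\omega(q')\ge\omega(q)-1$, so $\omega$ is finite and $1$-Lipschitz in $\ell_1$. By maximality, no site $(q,\omega(q))$ is faulty. Put

$$\hat a_t(z,p)=A_t(z,p,\omega(z,p,t)).$$

Let $t\ge1$ and $w=\omega(z,p,t)$, and let $(z',p')$ be read by $\Gamma$ at $(z,p)$. Then $|\omega(z',p',t-1)-w|\le8$, so

$$(\mathsf EA_{t-1})(z',p',w)\le\hat a_{t-1}(z',p').$$

Since $\Gamma$ preserves order, $\hat a_t\le\Gamma\hat a_{t-1}$. Hence $\hat a_t\le\Gamma^t\hat a_0$, which is identically $\bot$ for $t\ge t_0$. Thus the node $(q_0,w_0)$ holds a tile with probability at most $\sigma_r$, whatever the initial outputs are.

Now reveal the faults and the faulty outputs, which are independent of $\Theta$. They determine all the labels, and only the bits at nodes holding tiles remain uncertain. The nodes with $t<t_0$ are a vanishing fraction of $\mathcal C_n$. Consequently,

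$$c^*(\mathcal C_n)\le N\sigma_r\log2+o(N).$$

By (9), $U_\infty\le\delta$ for small $r$.

Finally, if $A_0\equiv\bot$, then $\Gamma^t\hat a_0\equiv\bot$ for every tile set. The same bound then holds for $c(\mathcal C_n,b)$, and Fano's inequality gives $C^{\rm fb}\le\delta$ for this initial condition. ∎

## Appendix H: Proof of Proposition VI.1

*The case $\alpha=0$.* Here $\eta=0$. The possible output arrays are those with $y_v\in\{y_{v-\mathbf e_1},y_{v-\mathbf e_2}\}$, and each is produced by the input $x=y$. By (7), $\mu$ is a stationary law on such arrays with entropy rate at least $U_\infty$. Conversely, any stationary law on them satisfies $H(Y_{\mathcal C_n}|Y_{\partial\mathcal C_n})\le c^*(\mathcal C_n)$. By Lemma II.5, $U_\infty$ is therefore the largest entropy rate of such a law.

Triangulate $\mathbb Z^2$ by adding the diagonals in direction $\mathbf e_1-\mathbf e_2$. Mark a horizontal or vertical edge if its end values differ, and mark a diagonal if they agree. Every triangle then has one or three marked edges. The constraint on the array says that each triangle $\{v,v-\mathbf e_1,v-\mathbf e_2\}$ has exactly one.

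Under a stationary law, the two kinds of triangles have the same expected number of marked edges. So almost surely every triangle has exactly one. The marked edges then form a perfect matching of the dual hexagonal lattice. Conversely, each perfect matching comes from exactly two complementary arrays.

The largest entropy of a stationary random perfect matching of this lattice, per unit cell, is [28, Sec. 3]

$$\int_0^1\!\!\int_0^1\log\big|1+\exp(2\pi is)+\exp(2\pi it)\big|\,ds\,dt .$$

By Jensen's formula, this equals the stated integral. It is Wannier's constant [29].

*The case $\alpha>1-p_c$.* If $Y_v=1$, then $O_v=1$ and some parent has output $1$. Hence there is a backward path from $v$ to the axes whose communication nodes all have $O=1$. The probability of such a path tends to $0$ as $\min(v_1,v_2)\to\infty$. Thus $\sum_vH(Y_v)=o(N)$, uniformly in $\Theta$ and $b$. By (9), $U_\infty=0$.

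*The case $0<\alpha<1-p_c$.* Choose $q<1$ with $q(1-\alpha)>p_c$. Set all initial outputs to $1$, and use independent Bernoulli($q$) inputs. A backward path from $u$ to the axes with $O=X=1$ throughout forces $Y_u=1$. So $\mathbb P[Y_u=1]\ge\vartheta$ for some $\vartheta>0$ and all $u$.

Given $Y_u=1$, we have $Y_{u+\mathbf e_1}=1$ and $Y_{u+\mathbf e_2}=0$ with probability at least $q(1-\alpha)\alpha$. On this event, the node $u+\mathbf e_1+\mathbf e_2$ acts as a Z-channel with positive mutual information.

The outputs form a Bayesian network, so (3) equals $\sum_vI(X_v;Y_v|Y_{\mathrm{pa}(v)})$. This sum is at least a positive multiple of $N$ for large $n$. By Lemma II.5, $U_\infty>0$. ∎

## References

[1] E. U. Atay, E. Levin, V. Chandrasekaran, and V. Kostina, "Poset-Markov channels: Capacity via group symmetry," arXiv:2506.19305, 2025.

[2] J. Chen and T. Berger, "The capacity of finite-state Markov channels with feedback," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

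[3] E. Shemuel, O. Sabag, and H. H. Permuter, "The feedback capacity of Noisy Output is the STate (NOST) channels," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[4] O. Sabag, H. H. Permuter, and H. D. Pfister, "A single-letter upper bound on the feedback capacity of unifilar finite-state channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[5] G. Kramer, "Information networks with in-block memory," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[6] Z. Wang and M. Navascués, "Two dimensional translation-invariant probability distributions: Approximations, characterizations and no-go theorems," arXiv:1703.05640, 2017.

[7] D. Poulin and M. B. Hastings, "Markov entropy decomposition: A variational dual for quantum belief propagation," *Phys. Rev. Lett.*, vol. 106, 2011.

[8] M. Madiman and P. Tetali, "Information inequalities for joint distributions, with interpretations and applications," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

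[9] S. Muroga, "On the capacity of a discrete channel. I," *J. Phys. Soc. Japan*, vol. 8, 1953.

[10] X. Zhang, J. Chen, and G. Wang, "Feedback does not increase the capacity of approximately memoryless surjective POST channels," arXiv:2603.08886, 2026.

[11] H. H. Permuter, H. Asnani, and T. Weissman, "Capacity of a POST channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] M. Hochman and T. Meyerovitch, "A characterization of the entropies of multidimensional shifts of finite type," *Ann. of Math.*, vol. 171, 2010.

[13] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, vol. 9, 2018.

[14] I. Marcovici and S. Taati, "Positive-rate PCA and IPS with stationary Bernoulli measures are rapidly forgetful," arXiv:2605.16904, 2026.

[15] P. Gács and J. Reif, "A simple three-dimensional real-time reliable cellular array," *J. Comput. Syst. Sci.*, vol. 36, 1988.

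[16] A. L. Toom, "Stable and attractive trajectories in multicomponent systems," in *Multicomponent Random Systems*. Dekker, 1980.

[17] J. M. Swart, R. Szabó, and C. Toninelli, "Peierls bounds from Toom contours," arXiv:2202.10999.

[18] N. Dirr, P. W. Dondl, G. R. Grimmett, A. E. Holroyd, and M. Scheutzow, "Lipschitz percolation," *Electron. Commun. Probab.*, vol. 15, 2010.

[19] R. Berger, "The undecidability of the domino problem," *Mem. Amer. Math. Soc.*, no. 66, 1966.

[20] I. Jensen, "Low-density series expansions for directed percolation: I," *J. Phys. A*, vol. 32, 1999.

[21] C. E. Shannon, "Certain results in coding theory for noisy channels," *Inf. Control*, vol. 1, 1957.

[22] E. Lindenstrauss, "Pointwise theorems for amenable groups," *Invent. Math.*, vol. 146, 2001.

[23] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[24] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

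[25] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[26] L. N. Vaserstein, "Markov processes over denumerable products of spaces, describing large systems of automata," *Probl. Inf. Transm.*, vol. 5, 1969.

[27] R. Kotecký and D. Preiss, "Cluster expansion for abstract polymer models," *Commun. Math. Phys.*, vol. 103, 1986.

[28] R. Kenyon, A. Okounkov, and S. Sheffield, "Dimers and amoebae," *Ann. of Math.*, vol. 163, 2006.

[29] G. H. Wannier, "Antiferromagnetism. The triangular Ising net," *Phys. Rev.*, vol. 79, 1950; erratum, *Phys. Rev. B*, vol. 7, 1973.
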